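\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Op}{\mathcal O_P}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Confidence regions for non-differentiable loss functions:\\ does the initial estimator have to be sparse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of de-sparsified M-estimators with a non-differentiable loss assumes that the initial estimator has few non-zero entries. We determine when this assumption is needed. Consider a bounded design and a convex loss with bounded score and smooth expected score. If $s\log p=o(n^{1/4})$, every estimator with the $\ell_1$-rate of the Lasso can be de-sparsified, however dense it is. Beyond this range, an estimator with the usual rates and $m\ge s$ non-zero entries can be de-sparsified if $ms^2(\log p)^3=o(n)$. For absolute loss neither condition can be improved, even by a logarithmic factor. It follows that, in the first range, all points within $\Delta$ of the minimum of the penalized objective give valid inference if and only if $\Delta=o(n^{-3/4})$. This tolerance depends neither on $s$ nor on $p$. The results rest on matching upper and lower bounds for the score process over $\ell_1$-balls. For Gaussian design we also find the exact constant, and with it the limiting worst-case coverage.
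\vskip 0.3cm
\noindent Keywords: Sparsity; De-sparsified Lasso; Quantile loss; Asymptotic equicontinuity; Chaining; Optimization error
\end{abstract}

\section{Introduction}

Confidence intervals in high-dimensional models are usually built in two steps: one computes a regularized estimator and then corrects its bias. It is useful to know which properties of the first step the second one relies on. The user is then free to choose any estimator, and any numerical method, with these properties.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\R^p$. Let $\rho_\beta(x,y)=\rho(y,x^T\beta)$ be a convex loss whose expectation is minimized by a vector $\beta_0$ with at most $s$ non-zero entries. Put $\lambda:=\sqrt{\log p/n}$. Under standard conditions, $\ell_1$-penalized M-estimators have $\ell_1$-error of order $s\lambda$ and squared prediction error of order $s\lambda^2$ \citep{hds}. Their bias correction goes back to \citet{zz}, \citet{vdg} and \citet{jm}. For smooth losses, the analysis of the correction needs only these rates and the approximate estimating equations.

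Absolute loss and quantile loss were treated by \citet{bck}, \citet{zkl} and \citet{jvdg}. These papers use a further property of the initial estimator: it has $\mathcal O(s)$ non-zero entries. This places the estimated score in a class of small entropy. Exact $\ell_1$-penalized solutions have the property under suitable conditions \citep{bc,jvdg}. Posterior means, averages of many fits and the iterates of interior point methods do not. Cross-fitting avoids the issue \citep{dml}. If the same data are used in both steps, it appears to be unknown whether sparsity of the initial estimator is necessary or only convenient.

\subsection{Contributions}

Our starting point is \citet{jvdg}, who single out sparsity of the Lasso as an ingredient that their entropy argument needs. Their condition for absolute loss is $s^5(\log p)^3(\log n)^4=o(n)$. That of \citet{bck} is $s^3\log^3(p\vee n)=o(n)$, again for a sparse initial estimator.

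We show that the oscillation of the score process over the $m$-sparse vectors in an $\ell_1$-ball of radius $R$ is at most of order
\begin{equation}\label{omega}
\omega(R,m):=\min\big\{(R\lambda)^{2/3},\ \lambda R^{1/2}m^{1/4}\big\}
\end{equation}
for every bounded design, and that absolute loss attains this order. There are three consequences.
\begin{enumerate}
\item Sparsity of the initial estimator is superfluous exactly when $s\log p=o(n^{1/4})$. Beyond that, the condition $ms^2(\log p)^3=o(n)$ is sharp. Taking $m\asymp s$ shows that the growth condition of \citet{bck} cannot be improved for general sparse initial estimators when $p$ is at least polynomial in $n$.
\item The admissible optimization error in the penalized problem is $o(n^{-3/4})$. This sharp tolerance applies even if $s=1$.
\item For Gaussian design, the worst-case bias over an $\ell_1$-ball converges to an explicit number of standard errors.
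\end{enumerate}

Several ideas are borrowed. The upper bound uses Maurey's sampling method \citep{pisier}, which \citet{sfbl} applied to threshold functions. With additional logarithmic factors, the exponent $2/3$ can also be reached by combining the covering numbers of \citet{tz} with bracketing as in \citet{dudley}. A corresponding cube-root law is known for random hyperplane tessellations \citep{dms} and for maximum $\ell_1$-margin classifiers \citep{cklv,sdy}. The last paper uses Gaussian comparison, as we do for the exact constant. Our lower bounds exploit the fact that random polytopes contain large Euclidean balls, see \citet{lprt}. To our knowledge, the two-sided bound \eqref{omega}, the exact constant and the three consequences are new.

\subsection{Organization of the paper}

Section \ref{sec:glm} gives the positive results, for generalized linear models. Section \ref{sec:lad} treats absolute loss and contains the lower bounds and the exact constant. Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{sec:proofs}.

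\subsection{Notation}

We write $P$ for the expectation over a new observation, $\Pn$ for the sample mean, and $\|a\|_{n,q}:=(n^{-1}\sum_i|a_i|^q)^{1/q}$ for $a\in\R^n$. For $1\le m\le p$ let
$$\D(R,m):=\{\delta\in\R^p:\ \|\delta\|_1\le R,\ \|\delta\|_0\le m\},$$
so that $\D(R,p)$ is the whole $\ell_1$-ball. The distribution of the data may depend on $n$. We assume $p\ge3$, and $p\to\infty$ in asymptotic statements. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. ``With high probability'' means with probability tending to one. Suprema are understood in outer expectation where necessary.

\section{High-dimensional generalized linear models}\label{sec:glm}

Let $w(y,u)$ be a subgradient of the convex function $u\mapsto\rho(y,u)$. Then $w$ is non-decreasing in $u$. Put
$$\psi_\beta(x,y):=w(y,x^T\beta)x,\qquad G(u|x):=\E\{w(Y,u)\,|\,X=x\},$$
and let $\beta_0$ solve $P\psi_{\beta_0}=0$. The model need not be correctly specified. Define $\Sigma:=\E\, G'(X^T\beta_0|X)XX^T$ and $\Theta:=\Sigma^{-1}$, and let $\Theta_j$ be the $j$-th column of $\Theta$.

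\subsection{Methodology: De-sparsifying an arbitrary initial estimator}

Given estimators $\hat\beta$ and $\hat\Theta_j$, computed from the same sample in any way, let
$$\hat b_j:=\hat\beta_j-\hat\Theta_j^T\Pn\psi_{\hat\beta}.$$
As in \citet{jvdg}, we decompose
\begin{equation}\label{deco}
\begin{split}
\hat b_j-\beta_j^0={}&-\Theta_j^T\Pn\psi_{\beta_0}
-\underbrace{\Theta_j^T(\Pn-P)(\psi_{\hat\beta}-\psi_{\beta_0})}_{\text{empirical process part}}\\
&+\underbrace{\hat\beta_j-\beta_j^0-\Theta_j^TP\psi_{\hat\beta}}_{\text{smoothness part}}
-(\hat\Theta_j-\Theta_j)^T\Pn\psi_{\hat\beta}.
\end{split}
\end{equation}
Sparsity of $\hat\beta$ matters only for the empirical process part. If $w$ is Lipschitz, the contraction inequality bounds this part by a multiple of $R\lambda$ over the whole $\ell_1$-ball of radius $R$. The difficulty arises when $w$ jumps.

\subsection{Main theoretical results}

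\subsubsection{Model assumptions}

Below, $K$ and $L$ are constants and $s\ge1$.
\begin{enumerate}
\item[(A1)] (Observations) We have $\|X\|_\infty\le K$. The matrix $\Sigma$ is invertible, $\E|\Theta_j^TX|^3=\mathcal O(1)$, and $\sigma_j^2:=P(\Theta_j^T\psi_{\beta_0})^2$ is bounded away from zero.
\item[(A2)] (Loss) We have $|w|\le1$. For every $x$, the function $G(\cdot|x)$ is differentiable, and both it and its derivative are $L$-Lipschitz.
\item[(A3)] (Inverse information) We have $\|\hat\Theta_j-\Theta_j\|_1=\Op(s\lambda)$.
\end{enumerate}
Condition (A2) covers quantile loss when $Y$ has a Lipschitz conditional density. Condition (A3) is taken from Theorem 2.2 of \citet{jvdg}. In contrast to that theorem, we assume neither an entropy bound nor approximate estimating equations. We use convexity of the loss instead.

\subsubsection{The empirical process part}

Put $\xi_i(u):=w(Y_i,X_i^T\beta_0+u)-G(X_i^T\beta_0+u|X_i)$. For weights $a\in\R^n$ define
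$$Z_a(\delta):=\frac1n\sum_{i=1}^na_i\{\xi_i(X_i^T\delta)-\xi_i(0)\}.$$

\begin{theorem}\label{thm:upper}
Let $X_1,\dots,X_n$ be fixed with $\|X_i\|_\infty\le K$, and let the $Y_i$ be independent. Suppose that $|w|\le1$ and that each $G(\cdot|X_i)$ is $L$-Lipschitz. There is a universal constant $C$ such that for all $R>0$, $1\le m\le p$ and $a\in\R^n$,
$$\E\sup_{\delta\in\D(R,m)}|Z_a(\delta)|\le C\|a\|_{n,3}\,\omega(KLR,m).$$
If $\mathcal A\subset[-1,1]^n$ has at most $p$ elements, then
$$\E\max_{a\in\mathcal A}\sup_{\delta\in\D(R,m)}|Z_a(\delta)|\le C\,\omega(KLR,m).$$
\end{theorem}

The two terms in \eqref{omega} agree at $m_*:=(nR/\log p)^{2/3}$. Thus the bound grows like $m^{1/4}$ up to $m_*$, and further non-zero entries cost nothing.

\begin{corollary}\label{cor:random}
Assume (A1) and (A2), and let $R\le1$ and $\log p\le n$. Then
$$\E\sup_{\delta\in\D(R,m)}\Big\{|\Theta_j^T(\Pn-P)(\psi_{\beta_0+\delta}-\psi_{\beta_0})|+\|(\Pn-P)(\psi_{\beta_0+\delta}-\psi_{\beta_0})\|_\infty\Big\}\lesssim\omega(R,m).$$
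\end{corollary}

\subsubsection{Asymptotic normality}

\begin{theorem}\label{thm:normal}
Assume (A1)--(A3) and $\|\hat\beta-\beta_0\|_1=\Op(s\lambda)$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $s\log p=o(n^{1/4})$.
\item[(ii)] For some $m\ge s$ with $ms^2(\log p)^3=o(n)$, we have $\|\hat\beta-\beta_0\|_0\le m$ with high probability, and $P\{X^T(\hat\beta-\beta_0)\}^2=\Op(s\lambda^2)$.
\end{enumerate}
Then $\hat b_j-\beta_j^0=-\Theta_j^T\Pn\psi_{\beta_0}+o_P(n^{-1/2})$, and
$$\sqrt n(\hat b_j-\beta_j^0)/\sigma_j\rightsquigarrow\mathcal N(0,1).$$
\end{theorem}

In case (i), the $\ell_1$-rate is the only requirement on $\hat\beta$. If $\log p\asymp\log n$, case (i) contains the whole range in which \citet{jvdg} treat absolute loss. By passing to subsequences, the two growth conditions may be merged into
\begin{equation}\label{Dn}
D_n:=\frac{s^2(\log p)^3}{n}\min\{m,\ s^2\log p\}\to0 .
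\end{equation}

\subsubsection{Approximate minimizers}

Let $Q(\beta):=\Pn\rho_\beta+\lambda_0\|\beta\|_1$, where $\lambda_0=A_0\lambda$. For a deterministic $\Delta\ge0$, call $\beta$ a \emph{$\Delta$-minimizer} if $Q(\beta)\le\min Q+\Delta$.

\begin{theorem}\label{thm:opt}
Assume (A1)--(A3), $\|\beta_0\|_0\le s$ and $s\log p=o(n^{1/4})$. Suppose that $\Sigma\succeq cI$ and $\Sigma\succeq c\,\E XX^T$ for a constant $c>0$. Let the constant $A_0$ be large enough, depending only on $K$. If $\Delta=o(n^{-3/4})$, then the conclusion of Theorem \ref{thm:normal} holds for every estimator $\hat\beta$ that is a $\Delta$-minimizer.
\end{theorem}

\section{Example: Absolute loss}\label{sec:lad}

We now show that these results are sharp. Throughout this section we assume the following.
\begin{enumerate}
\item[(B1)] We have $Y=X^T\beta_0+\eps$, with $\eps$ independent of $X$ and $\E XX^T=I$. The error has a fixed distribution function $F$ and a Lipschitz density $f$, with $F(0)=1/2$ and $f(0)>0$. The loss is $|y-u|/2$, with $w(y,u)=1_{y\le u}-1/2$.
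\end{enumerate}
We take $j=1$, so that $\Theta_1=e_1/f(0)$ and $\sigma_1=1/(2f(0))$. We let $\Theta_1$ be known and write
$$b(\beta):=\beta_1-\Theta_1^T\Pn\psi_\beta$$
for the de-sparsified estimator started at $\beta$. The statistic $\sqrt n\{b(\beta_0)-\beta^0_1\}/\sigma_1$ is asymptotically standard normal. By the \emph{nominal interval} we mean $b(\beta)\pm z\sigma_1/\sqrt n$, with $z>0$ fixed.

The following heuristic explains the first term in \eqref{omega}. About $k$ errors lie within $k/n$ of zero. Changing their signs requires a shift of the fitted values of Euclidean length $k^{3/2}/n$. With many columns to choose from, the $\ell_1$-ball of radius $R$ contains shifts of length $R\sqrt{\log p}$ in a prescribed direction. Equating the two lengths gives $k/n\asymp(R\lambda)^{2/3}$.

\subsection{Bounded design: lower bounds}

In this subsection $X$ is uniform on $\{-1,1\}^p$. Then (A1)--(A3) hold.

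\begin{theorem}\label{thm:lower}
Let $R\to0$. Suppose that $1\le m\le p^{1-\kappa}$ and $m^{3/2}\log p\le A\,nR$ for constants $\kappa,A>0$. There is a random vector $\hat\delta$, with $\hat\delta_1=0$ and with $m$ non-zero entries all equal to $R/m$, such that with high probability
$$b(\beta_0)-b(\beta_0+\hat\delta)=\Theta_1^T(\Pn-P)(\psi_{\beta_0+\hat\delta}-\psi_{\beta_0})\ge c\,\lambda R^{1/2}m^{1/4}.$$
The constant $c>0$ depends only on $\kappa$, $A$ and $f$.
\end{theorem}

Apply the theorem with $\min\{m,\lfloor m_*\rfloor\}$ in place of $m$. This shows that Corollary \ref{cor:random} has the correct order whenever $R\to0$, $m_*\ge1$ and $\min\{m,m_*\}\le p^{1-\kappa}$.

\begin{corollary}\label{cor:sharp}
Let $p\ge n^{1/2+\kappa}$ for a constant $\kappa>0$. Let $s\le m\le p$ be positive integers with $s\log p\le\sqrt n$, and suppose that $D_n$ in \eqref{Dn} is bounded away from zero. Then there is an estimator $\hat\beta$ with
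$$\|\hat\beta-\beta_0\|_1\le s\lambda,\quad\|\hat\beta-\beta_0\|_2^2\le s\lambda^2,\quad\|\hat\beta-\beta_0\|_0\le m,\quad\|\Pn\psi_{\hat\beta}\|_\infty=\Op(\lambda),$$
for which $\sqrt n\{b(\hat\beta)-\beta_1^0\}/\sigma_1$ does not converge to $\mathcal N(0,1)$. If $D_n\to\infty$, the coverage of the nominal interval tends to zero.
\end{corollary}

So the threshold for $s\log p$ is $n^{1/4}$ if $m=p$, and $n^{1/3}$ if $m\asymp s$. Imposing the estimating equations does not change it. The estimator in Corollary \ref{cor:sharp} is tailored to the given $\beta_0$, which suffices to rule out any better theorem with hypotheses of this kind. The next result locates bad starting points in a set that is defined by the data alone.

\begin{corollary}\label{cor:opt}
Let $p\ge n^{1/2+\kappa}$, $\|\beta_0\|_0\le s$ and $s\log p=o(n^{1/4})$, and let $A_0$ be as in Theorem \ref{thm:opt}. Suppose that $n^{3/4}\Delta$ is bounded away from zero. Then for a constant $c>0$, with high probability there is a $\Delta$-minimizer $\beta$ with
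$$\sqrt n\{b(\beta_0)-b(\beta)\}\ge c\min\{n^{3/4}\Delta,\ n^{1/8}\}^{1/2}.$$
\end{corollary}

Hence the tolerance $o(n^{-3/4})$ in Theorem \ref{thm:opt} is necessary as well as sufficient.

\subsection{Gaussian design: the exact constant}

Now let $X\sim\mathcal N(0,I)$, and put $a_i:=X_{i1}$ and $M:=\E|X_{i1}|^{3/2}=2^{3/4}\Gamma(5/4)/\sqrt\pi$.

\begin{theorem}\label{thm:gauss}
Let $p=n^{\gamma+o(1)}$ and $R=n^{-\nu+o(1)}$, where $0<\nu<1$ and $\gamma>\alpha:=2(1-\nu)/3$. Then, for either choice of sign,
$$\sup_{\|\delta\|_1\le R}\pm Z_a(\delta)=(1+o_P(1))\Big\{6(\gamma-\alpha)f(0)^2M^2\,\frac{R^2\log n}{n}\Big\}^{1/3}.$$
\end{theorem}

\begin{corollary}\label{cor:cover}
Let $p=n^{\gamma+o(1)}$ with $\gamma>1/2$, and let $R=r\,n^{-1/4}(\log n)^{-1/2}$ with $r>0$ fixed. Then, for either choice of sign,
$$\sup_{\|\beta-\beta_0\|_1\le R}\pm\frac{\sqrt n\{b(\beta)-b(\beta_0)\}}{\sigma_1}\ \xrightarrow{P}\ B:=2\{6(\gamma-\tfrac12)\}^{1/3}\{f(0)Mr\}^{2/3}.$$
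The probability that the nominal interval covers $\beta_1^0$ for all starting points in this ball tends to $\{2\Phi(z-B)-1\}_+$.
\end{corollary}

The effect is thus present as soon as $p$ grows polynomially faster than $\sqrt n$, even if $p<n$.

\section{Conclusions}\label{sec:conc}

For non-differentiable losses, sparsity of the initial estimator is superfluous when $s\log p=o(n^{1/4})$. Between $n^{1/4}$ and $n^{1/3}$ it cannot be dropped. Beyond $n^{1/3}$, rates, sparsity and the estimating equations together no longer guarantee a valid interval. Our lower bounds do not say that the exact $\ell_1$-penalized solution fails in these ranges. They say that a proof of its validity must use more than these properties.

For computation, the statistical error $s\lambda^2$ is the customary target for the optimization error \citep{anw}. Theorem \ref{thm:opt} and Corollary \ref{cor:opt} identify the target for inference. When $s\log p=o(n^{1/4})$, one may stop at any accuracy $o(n^{-3/4})$, and in general no earlier.

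\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2012)]{anw} A. Agarwal, S. Negahban and M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.} 40, 2012.
\bibitem[Belloni and Chernozhukov(2011)]{bc} A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 2011.
\bibitem[Belloni et al.(2015)]{bck} A. Belloni, V. Chernozhukov and K. Kato. Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. \emph{Biometrika} 102, 2015.
\bibitem[B\"uhlmann and van de Geer(2011)]{hds} P. B\"uhlmann and S. van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.
\bibitem[Chernozhukov et al.(2018)]{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, 2018.
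\bibitem[Chinot et al.(2022)]{cklv} G. Chinot, F. Kuchelmeister, M. L\"offler and S. van de Geer. AdaBoost and robust one-bit compressed sensing. \emph{Math. Stat. Learn.} 5, 2022.
\bibitem[Dirksen et al.(2022)]{dms} S. Dirksen, S. Mendelson and A. Stollenwerk. Sharp estimates on random hyperplane tessellations. \emph{SIAM J. Math. Data Sci.} 4, 2022.
\bibitem[Dudley(1982)]{dudley} R. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. \emph{Z. Wahrsch. Verw. Gebiete} 61, 1982.
\bibitem[Gordon(1988)]{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
\bibitem[Jankov\'a and van de Geer(2016)]{jvdg} J. Jankov\'a and S. van de Geer. Confidence regions for high-dimensional generalized linear models under sparsity. arXiv:1610.01353, 2016.
\bibitem[Javanmard and Montanari(2014)]{jm} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2014.
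\bibitem[Joag-Dev and Proschan(1983)]{jdp} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Litvak et al.(2005)]{lprt} A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195, 2005.
\bibitem[Montgomery-Smith(1990)]{ms} S. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.
\bibitem[Pisier(1981)]{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1981.
\bibitem[Schapire et al.(1998)]{sfbl} R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.} 26, 1998.
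\bibitem[Stojanovic et al.(2024)]{sdy} S. Stojanovic, K. Donhauser and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. \emph{Algorithmic Learning Theory}, 2024.
\bibitem[Thrampoulidis et al.(2015)]{toh} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{Conference on Learning Theory}, 2015.
\bibitem[van de Geer et al.(2014)]{vdg} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 2014.
\bibitem[Zhang(2002)]{tz} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem[Zhang and Zhang(2014)]{zz} C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 2014.
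\bibitem[Zhao et al.(2014)]{zkl} T. Zhao, M. Kolar and H. Liu. A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724, 2014.
\end{thebibliography}

\appendix
\section{Appendix}\label{sec:proofs}

Section \ref{app:prelim} lists the cited tools. Sections \ref{app:glm} and \ref{app:lad} contain the proofs for Sections \ref{sec:glm} and \ref{sec:lad}. We write $\mathbf X$ for the $n\times p$ design matrix.

\subsection{Preliminary material}\label{app:prelim}

\begin{lemma}[Contraction; {\citealp[Theorem 4.12]{lt}}]\label{contr}
Let $\epsilon_i$ be independent symmetric signs, and let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$. For bounded $T\subset\R^n$,
$$\E\sup_{t\in T}\Big|\sum_i\epsilon_i\varphi_i(t_i)\Big|\le2\,\E\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|.$$
\end{lemma}

\begin{lemma}[\citealp{ms}]\label{binom}
There is a universal $c_0>0$ such that, for $0\le x\le k$, a sum of $k$ independent symmetric signs is at least $c_0\sqrt{kx}$ with probability at least $c_0e^{-x}$.
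\end{lemma}

\begin{lemma}[\citealp{jdp}]\label{na}
Let the columns of a random matrix be independent, each a uniformly random permutation of a fixed vector. Then bounded non-decreasing functions of two different rows have non-positive covariance.
\end{lemma}

\begin{lemma}[\citealp{gordon}]\label{gordon}
Let $\mathbf G\in\R^{n\times q}$, $g\in\R^q$ and $h\in\R^n$ have independent standard normal entries. For $T\subset\R^q$, $\mathcal U\subset\R^n$ and $\tau>0$,
$$\mathbb P\big(\exists\, d\in T,v\in\mathcal U:\|\mathbf Gd-v\|_2<\tau\big)\le2\,\mathbb P\big(\exists\, d\in T,v\in\mathcal U:\big\|\|d\|_2h-v\big\|_2<g^Td+\tau\big).$$
\end{lemma}

Lemma \ref{gordon} is Gordon's min-max inequality, in the form of \citet{toh}, applied to $\min_{(d,v)}\max_{\|y\|_2=1}y^T(\mathbf Gd-v)$. It extends from finite to arbitrary $T$ and $\mathcal U$ by taking countable dense subsets.

\subsection{Proofs for Section \ref{sec:glm} (High-dimensional generalized linear models)}\label{app:glm}

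\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $w_i(u):=w(Y_i,X_i^T\beta_0+u)$, $G_i:=\E w_i$ and $\ell:=\log p$. Fix a set of $N$ indices, over which all sums below are taken. Put $A:=NKLR$ and $S_a(\delta):=\sum_ia_i\{\xi_i(X_i^T\delta)-\xi_i(0)\}$. We claim that for any family $\mathcal A$ of at most $p$ weight vectors with entries in $[-1,1]$,
\begin{equation}\label{claim}
\E\max_{a\in\mathcal A}\sup_{\delta\in\D(R,m)}|S_a(\delta)|\lesssim\min\{A^{2/3}\ell^{1/3},\ (A\ell)^{1/2}m^{1/4}\},
\end{equation}
with a universal constant.

Taking $N=n$ gives the second assertion of the theorem. For the first, normalize $\|a\|_{n,3}=1$. Split the indices into $I_0=\{i:|a_i|\le1\}$ and $I_l=\{i:2^{l-1}<|a_i|\le2^l\}$, $l\ge1$. Then $|I_l|\le8^{1-l}n$. By \eqref{claim}, the set $I_l$ contributes at most a constant times $2^l(|I_l|/n)^{1/2}\omega(KLR,m)$, and these terms are summable.

It remains to prove \eqref{claim}. By monotonicity, $|w_i(X_i^T\delta)-w_i(0)|\le w_i(KR)-w_i(-KR)$, so the left side of \eqref{claim} is at most $3A$. This settles the case $A\le\ell$. Assume now that $A>\ell$.

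\emph{Step 1: Random approximations.}
Given $\delta\in\D(R,m)$, draw independent vectors $\zeta_1,\zeta_2,\dots$ that equal $R\,\mathrm{sign}(\delta_l)e_l$ with probability $|\delta_l|/R$, $l=1,\dots,p$, and zero otherwise. Write $\E_\zeta$ for the expectation over them. Let $\delta^{(k)}$ be the mean of the first $4^k$ of these vectors, and let $\delta^{(-1)}:=0$. Put $\tau_k:=KR2^{-k}$. By Hoeffding's inequality and a variance bound, for $k\ge0$ and $x\ge0$,
\begin{equation}\label{maurey}
\E_\zeta\{X_i^T(\delta^{(k)}-\delta)\}^2\le\tau_k^2,\qquad
\mathbb P_\zeta\big(|X_i^T(\delta^{(k)}-\delta)|>x\tau_k\big)\le2e^{-x^2/2}.
\end{equation}
The vector $\delta^{(k)}$ lies in a finite set $\D_k$ that does not depend on $\delta$. The size of $\D_k$ is at most $(2p+1)^{4^k}$, and also at most $\{p(2\cdot4^k+1)\}^m$. Since $m\le p$, it follows that $\log|\D_k|\lesssim H_k:=\ell H(4^k)$ for each of the two choices
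$$H(x)=x\qquad\text{and}\qquad H(x)=\min\{x,m\}+m\log_+(x/m).$$
Both functions are increasing and concave, with $H(0)=0$ and $H(1)=1$. Hence $H_0=\ell$ and $H_k\le H_{k+1}\le4H_k$.

Put $A_k:=NL\tau_k=A2^{-k}$, and let $k_*\ge1$ be the first $k$ with $H_k\ge A_k$. Then $H_k\le8A_k$ for all $k\le k_*$. We use the identity
\begin{equation}\label{chain}
S_a(\delta)=\sum_{k=0}^{k_*}\E_\zeta\{S_a(\delta^{(k)})-S_a(\delta^{(k-1)})\}+\E_\zeta\{S_a(\delta)-S_a(\delta^{(k_*)})\}.
\end{equation}

\emph{Step 2: The links.}
Monotonicity gives
$$\E\{w_i(u)-w_i(u')\}^2\le2|G_i(u)-G_i(u')|\le2L|u-u'|.$$
So for fixed $d,d'$, the difference $S_a(d)-S_a(d')$ is a sum of independent centered terms, each bounded by $2$. Its variance is at most $2v(d,d')$, where $v(d,d'):=L\sum_i|X_i^T(d-d')|$. For $0<\theta\le1/2$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields
$$\E\exp[\pm\theta\{S_a(d)-S_a(d')\}]\le\exp\{2\theta^2v(d,d')\}.$$
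Take $\theta_k:=(H_k/A_k)^{1/2}/6\le1/2$, let $\D_{-1}:=\{0\}$, and define
$$U_k:=\max_{a\in\mathcal A,\ d\in\D_k,\ d'\in\D_{k-1}}\{|S_a(d)-S_a(d')|-2\theta_kv(d,d')\}.$$
Then $\E U_k\le\theta_k^{-1}\log(2p|\D_k||\D_{k-1}|)\lesssim H_k/\theta_k$. By \eqref{maurey}, $\E_\zeta v(\delta^{(k)},\delta^{(k-1)})\le3A_k$. Therefore the $k$-th link in \eqref{chain} is at most $U_k+6\theta_kA_k$ in absolute value, for all $a$ and $\delta$. The expectation of this bound is $\lesssim(A_kH_k)^{1/2}$.

\emph{Step 3: The remainder.}
Write $\tau=\tau_{k_*}$, $u_i=X_i^T\delta$ and $u_i'=X_i^T\delta^{(k_*)}$. Define
$$\Psi_i(u):=\sum_{r\ge1}e^{-(r-1)^2/2}\{w_i(u+(r+2)\tau)-w_i(u-(r+2)\tau)\}.$$
By \eqref{maurey} and monotonicity,
$$\E_\zeta|w_i(u_i')-w_i(u_i)|\le2\sum_{r\ge1}e^{-(r-1)^2/2}\{w_i(u_i+r\tau)-w_i(u_i-r\tau)\}.$$
The right side is at most $2\Psi_i(u_i')$ whenever $|u_i'-u_i|\le2\tau$, and this event has $\zeta$-probability at least $3/4$. So the right side is at most $3\E_\zeta\Psi_i(u_i')$. Also $\E_\zeta|G_i(u_i')-G_i(u_i)|\le L\tau$. Hence the last term in \eqref{chain} is bounded in absolute value by
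$$A_{k_*}+3\max_{d\in\D_{k_*}}\sum_i\Psi_i(X_i^Td).$$
For fixed $u$ we have $0\le\Psi_i(u)\le4$ and $\E\Psi_i(u)\lesssim L\tau$. Thus $\E e^{\Psi_i(u)/4}\le e^{\E\Psi_i(u)/2}$. The expectation of the last display is therefore $\lesssim A_{k_*}+H_{k_*}\lesssim(A_{k_*}H_{k_*})^{1/2}$.

\emph{Step 4: Summation.}
The left side of \eqref{claim} is $\lesssim(A\ell)^{1/2}\sum_{k\le k_*}2^{-k/2}H(4^k)^{1/2}$. For the first choice of $H$ we have $8^{k_*-1}<A/\ell$, so the sum is $\lesssim2^{k_*/2}\lesssim(A/\ell)^{1/6}$. For the second choice, the sum over all $k\ge0$ is $\lesssim m^{1/4}$. This proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
Let $a(X)$ be $\Theta_j^TX$ or a coordinate of $X$, and put $a_i=a(X_i)$. The corresponding process equals
$$Z_a(\delta)+(\Pn-P)\big[a(X)\{G(X^T\beta_0+X^T\delta|X)-G(X^T\beta_0|X)\}\big].$$
For the first term, apply Theorem \ref{thm:upper} conditionally on the design.

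For the second term, use symmetrization and Lemma \ref{contr} with $t_i=L|a_i|X_i^T\delta$. Its expected supremum is at most
$$4LR\,\E\max_{l\le p}\Big|\frac1n\sum_i\epsilon_i|a_i|X_{il}\Big|\lesssim R\lambda .$$
When $a$ is a coordinate, this supremum changes by at most $2K^2LR/n$ if one observation is changed. By the bounded differences inequality, taking the maximum over the $p$ coordinates adds only $\mathcal O(R\lambda)$. Finally, $R\lambda\le\omega(R,m)$ because $R\le1$ and $\lambda\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Put $\delta:=\hat\beta-\beta_0$ and $r^2:=P(X^T\delta)^2$. In case (i) set $m=p$. We bound the last three terms of \eqref{deco}.

In both cases $s\lambda\to0$, and
$$\sqrt n\,\omega(s\lambda,m)=\min\big\{(s\log p)^{2/3}n^{-1/6},\ (ms^2(\log p)^3/n)^{1/4}\big\}\to0.$$
By Corollary \ref{cor:random}, the empirical process part is $o_P(n^{-1/2})$. So is $\|(\Pn-P)(\psi_{\hat\beta}-\psi_{\beta_0})\|_\infty$.

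Next, $s\lambda r=o_P(n^{-1/2})$. In case (i) this follows from $r\le K\|\delta\|_1$ and $s^2\lambda^2=o(n^{-1/2})$. In case (ii) it follows from $s^{3/2}\lambda^2=o(n^{-1/2})$. Since $G'$ is Lipschitz, the smoothness part is at most
$$LP\{|\Theta_j^TX|(X^T\delta)^2\}\le LK\|\delta\|_1\{P(\Theta_j^TX)^2\}^{1/2}r=o_P(n^{-1/2}).$$

Hoeffding's inequality gives $\|\Pn\psi_{\beta_0}\|_\infty=\Op(\lambda)$, and we have $\|P\psi_{\hat\beta}\|_\infty\le KLr$. Hence $\|\Pn\psi_{\hat\beta}\|_\infty=\Op(\lambda+r)$. By (A3), the last term of \eqref{deco} is $\Op(s\lambda^2+s\lambda r)=o_P(n^{-1/2})$.

Lyapunov's theorem applies to the first term of \eqref{deco} by (A1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
This is the usual convexity argument, see \citet[Chapter 6]{hds}. The loss is $1$-Lipschitz. Use symmetrization, Lemma \ref{contr} and the bounded differences inequality. If $A_0$ is large enough, then for each fixed $r>0$, with probability at least $1-1/p$,
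\begin{equation}\label{lossproc}
\sup_{\|\delta\|_1\le r}|(\Pn-P)(\rho_{\beta_0+\delta}-\rho_{\beta_0})|\le\lambda_0r/4 .
\end{equation}
By (A2) and the assumptions on $\Sigma$, if $\|\delta\|_1$ is small enough then
$$P(\rho_{\beta_0+\delta}-\rho_{\beta_0})\ge\tfrac12\delta^T\Sigma\delta-\tfrac16LK\|\delta\|_1P(X^T\delta)^2\ge\tfrac c4\|\delta\|_2^2.$$
Take $r:=2(\Delta+4s\lambda_0^2/c)/\lambda_0$, which tends to zero. For $\|\delta\|_1=r$ we have $\|\beta_0+\delta\|_1-\|\beta_0\|_1\ge r-2\sqrt s\|\delta\|_2$. So on the event \eqref{lossproc},
$$Q(\beta_0+\delta)-Q(\beta_0)\ge\tfrac34\lambda_0r+\tfrac c4\|\delta\|_2^2-2\lambda_0\sqrt s\|\delta\|_2\ge\tfrac34\lambda_0r-4s\lambda_0^2/c>\Delta.$$
By convexity, every $\Delta$-minimizer lies within $\ell_1$-distance $r$ of $\beta_0$. Now $r\asymp s'\lambda$ with $s':=s+\Delta/\lambda^2$, and $s'\log p=s\log p+n\Delta=o(n^{1/4})$. Apply Theorem \ref{thm:normal}(i) with $s'$ in place of $s$.

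For later use, take $\Delta=0$ in this argument. The minimum of $Q$ is then attained in a ball of radius $r\asymp s\lambda$, and \eqref{lossproc} shows that with high probability
\begin{equation}\label{truth}
Q(\beta_0)-\min Q\le\tfrac54\lambda_0r\lesssim s\lambda^2.\qedhere
\end{equation}
\end{proof}

\subsection{Proofs for Section \ref{sec:lad} (Absolute loss)}\label{app:lad}

Here $L$ denotes a common bound for $f$ and its Lipschitz constant.

\subsubsection{Bounded design}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\delta_1=0$, then $P\Theta_1^T\psi_{\beta_0+\delta}=0$, because the first coordinate of $X$ is centered and independent of everything else. This gives the identity in the theorem.

Put $\eps_i':=X_{i1}\eps_i$ and $X_{il}':=X_{i1}X_{il}$ for $l\ge2$. These variables are independent. The $X'_{il}$ are symmetric signs, and $\eps_i'$ has the symmetric density $\{f(x)+f(-x)\}/2$. With $y_i:=\sum_{l\ge2}X'_{il}\hat\delta_l$, we have almost surely
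$$nf(0)\{b(\beta_0)-b(\beta_0+\hat\delta)\}=\sum_it_i,\qquad t_i:=1_{\eps_i'\le y_i}-1_{\eps_i'\le0}.$$
Ties have probability zero, since the $y_i$ take values in a fixed finite set.

\emph{Construction.}
Let $\tau:=4R/\sqrt m$, $I:=\{i:|\eps_i'|\le\tau\}$ and $k:=|I|$. By assumption $n\tau\ge4m\log p/A\to\infty$. So with high probability $k\asymp n\tau\gtrsim m\log p$.

Let $c_l:=\sum_{i\in I}X'_{il}$. Define $\hat\delta_l:=R/m$ for the $m$ indices $l\ge2$ with the largest $c_l$, with ties broken by index, and $\hat\delta_l:=0$ otherwise. Take $x:=c_1\log p$, where the constant $c_1\le\kappa/2$ is so small that $x\le k$. By Lemma \ref{binom}, given $I$, the number of $l$ with $c_l\ge c_0\sqrt{kx}$ is binomial with mean at least $c_0(p-1)p^{-\kappa/2}$. This mean is of larger order than $m$. So with high probability all selected columns satisfy
$$c_l/k\ge\mu:=\min\{c_0\sqrt{x/k},\ m^{-1/2}\}\asymp\sqrt{\log p/k}.$$
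From now on we condition on $I$ and on all the $c_l$, on these events.

\emph{Indices outside $I$.}
The pairs $(\eps_i',y_i)$, $i\notin I$, are independent, and their law is invariant under a joint change of sign. Hence the $t_i$ are independent and centered, with $\E t_i^2\lesssim\E|y_i|\le R/\sqrt m$. Their sum has variance $\lesssim k$.

\emph{Indices in $I$.}
Given $y$, the $t_i$, $i\in I$, are independent with mean $g(y_i)$, where
$$g(u):=\mathbb P(\eps'_i\le u\mid|\eps'_i|\le\tau)-1/2.$$
The function $g$ is odd and non-decreasing. For large $n$ its slope on $[-\tau,\tau]$ is at least $1/(4\tau)$. The selected columns, restricted to $I$, satisfy the hypothesis of Lemma \ref{na}. So the $g(y_i)$ have non-positive covariances, and $\mathrm{Var}(\sum_{i\in I}t_i)\le2k$.

Each $y_i$, $i\in I$, is $R/m$ times a sum of $m$ independent signs with means at least $\mu$. Let $S_m^\theta$ denote a sum of $m$ independent signs with mean $\theta$, and put $\varphi(\theta):=\E g(RS_m^\theta/m)$. Then $\E t_i\ge\varphi(\mu)$, $\varphi(0)=0$ and
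$$\varphi'(\theta)=\frac m2\,\E\Big\{g\Big(\frac Rm(S_{m-1}^\theta+1)\Big)-g\Big(\frac Rm(S_{m-1}^\theta-1)\Big)\Big\}.$$
For $0\le\theta\le m^{-1/2}$, Chebyshev's inequality gives $|S_{m-1}^\theta|\le3\sqrt m$ with probability at least $3/4$. On that event both arguments of $g$ lie in $[-\tau,\tau]$. Hence $\varphi'(\theta)\ge3R/(16\tau)=3\sqrt m/64$.

Altogether, $\sum_it_i$ has conditional mean $\gtrsim k\mu\sqrt m\asymp\sqrt{km\log p}$ and conditional variance $\lesssim k$. Since $\sqrt{km\log p}\asymp n\lambda R^{1/2}m^{1/4}$ and $m\log p\to\infty$, Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Put
$$\bar m:=\min\{m,\lfloor\sqrt n/\log p\rfloor\},\qquad D':=\min\{s^2\bar m(\log p)^3/n,\ \log p\},\qquad R:=\frac{\sqrt{D'/\bar m}}{\log p}.$$
Then $\bar m\ge s$, $R\le s\lambda$, $R\to0$ and $D'\gtrsim\min\{D_n,\sqrt{D_n},\log p\}\gtrsim1$. Moreover $\bar m\le\sqrt n\le p^{1/(1+2\kappa)}$. The condition $\bar m^{3/2}\log p\lesssim nR$ is equivalent to $(\bar m\log p)^2\lesssim n\sqrt{D'}$, which holds.

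Let $\hat\beta:=\beta_0+\hat\delta$, with $\hat\delta$ from Theorem \ref{thm:lower} for the pair $(R,\bar m)$. The three norm bounds follow from $R\le s\lambda$ and $s\le\bar m\le m$. Since $\sqrt n\lambda R^{1/2}\bar m^{1/4}=D'^{1/4}$, we have with high probability
$$\sqrt n\{b(\hat\beta)-\beta_1^0\}\le\sqrt n\{b(\beta_0)-\beta_1^0\}-cD'^{1/4}.$$
This gives both assertions about the distribution.

It remains to check the estimating equations. Averaging first over the $l$-th coordinate of $X$ shows that the $l$-th entry of $P\psi_{\beta_0+\delta}$ is at most $L|\delta_l|$ in absolute value. Hence $\|P\psi_{\hat\beta}\|_\infty\le LR/\bar m\le L\lambda$. Also $\omega(R,\bar m)\le D'^{1/4}/\sqrt n\le\lambda$. Corollary \ref{cor:random} and $\|\Pn\psi_{\beta_0}\|_\infty=\Op(\lambda)$ now give $\|\Pn\psi_{\hat\beta}\|_\infty=\Op(\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
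Put $\Delta':=\min\{\Delta,n^{-5/8}\}$, $R:=\Delta'/(4\lambda_0)$ and $m:=\lfloor\sqrt n/\log p\rfloor$. Then $R\to0$ and $m^{3/2}\log p\le n^{3/4}/\sqrt{\log p}\lesssim nR$. So Theorem \ref{thm:lower} applies, and
$$\sqrt n\lambda R^{1/2}m^{1/4}\asymp(n^{3/4}\Delta')^{1/2}.$$
We have $P(\rho_{\beta_0+\delta}-\rho_{\beta_0})\le L\|\delta\|_2^2$. Together with \eqref{lossproc} for $r=R$ and \eqref{truth}, this gives with high probability
$$Q(\beta_0+\hat\delta)-\min Q\le LR^2/m+\tfrac54\lambda_0R+\mathcal O(s\lambda^2).$$
The first term is $\lesssim\sqrt n\Delta'^2=o(\Delta')$. The second equals $5\Delta'/16$. The third is $o(n^{-3/4})=o(\Delta')$. Hence $\beta_0+\hat\delta$ is a $\Delta$-minimizer.
\end{proof}

\subsubsection{Gaussian design}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We treat $Z_a$. The same argument applies to $-Z_a=Z_{-a}$. Here $\xi_i(u)=1_{\eps_i\le u}-F(u)$. For $x>\alpha-\gamma$ put
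$$r_x:=R\sqrt{2(\gamma-\alpha+x)\log n},\qquad t_x:=\Big\{\frac{3r_x^2}{nf(0)M}\Big\}^{1/3}.$$
The claim is that $\sup Z_a=(1+o_P(1))f(0)Mt_0$. We use repeatedly that
$$t_x=n^{\alpha-1+o(1)},\qquad Rn^{-\alpha/2}=n^{\alpha-1+o(1)},\qquad n^{1/2}r_x\log n=o(nt_x).$$
Fix $0<\eta<\min\{\alpha,(\gamma-\alpha)/2\}$. We prove an upper bound with $x=2\eta$ and a lower bound with $x=-2\eta$. Letting $\eta\downarrow0$ then gives the theorem.

\emph{Step 1: Splitting $\delta$.}
Write $r=r_{2\eta}$ and $t=t_{2\eta}$. Let $q:=\lceil\log\log n\rceil$ and $m_l:=\lceil n^{\alpha-\eta}\rceil q^l$ for $0\le l\le q$. Each $m_l$ is $n^{\alpha-\eta+o(1)}$.

Given $\|\delta\|_1\le R$, rank the coordinates $2,\dots,p$ by decreasing $|\delta_k|$. For some $l<q$, those with ranks in $(m_l,m_{l+1}]$ have $\ell_1$-norm at most $R/q$. Let $J$ consist of the index $1$ and the first $m_l$ ranks. Then $\delta_{J^c}$ belongs to
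$$T_J:=\{d:\ d_J=0,\ \|d\|_1\le R,\ \|d\|_\infty\le R/m_l,\ \|d\|_2\le\tau_l\},\qquad\tau_l^2:=\frac{2R^2}{qm_l}.$$
Indeed, the ranks in $(m_l,m_{l+1}]$ and the later ranks each contribute at most $R^2/(qm_l)$ to the squared norm.

Round the entries of $\delta_J$ towards zero to multiples of $n^{-5}$, and call the result $\delta^\circ$. For each $l$ there are at most $\exp(Cm_l\log n)$ pairs $(J,\delta^\circ)$. With high probability all entries of $\mathbf X$ are at most $\log n$ in absolute value. On this event $\|\mathbf X(\delta_J-\delta^\circ)\|_2<n^{-2}$. Moreover Theorem \ref{thm:upper}, applied conditionally with $K=\log n$, gives
$$\max_{\delta^\circ}|Z_a(\delta^\circ)|=\Op\big(\lambda(R\log n)^{1/2}m_q^{1/4}\big)=\Op(n^{\alpha-1-\eta/4+o(1)})=o_P(t).$$

\emph{Step 2: Gaussian comparison.}
Condition on $a$, on the high probability event that $\|a\|_\infty\le\log n$ and $n^{-1}\sum_i|a_i|^{3/2}=M+o(1)$. Fix $\theta>0$ and a pair $(J,\delta^\circ)$, and put $u^\circ:=\mathbf X\delta^\circ$. Define
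$$\Gamma(v):=\sum_ia_i\{\xi_i(u_i^\circ+v_i)-\xi_i(u_i^\circ)\},\qquad\mathcal U:=\{v\in\R^n:\Gamma(v)>(1+2\theta)nf(0)Mt\}.$$
Let $\mathcal E$ be the event that $\|\mathbf Xd-v\|_2<n^{-2}$ for some $d\in T_J$ and $v\in\mathcal U$. If $Z_a(\delta)-Z_a(\delta^\circ)>(1+2\theta)f(0)Mt$, then on the event of Step 1 we may take $d=\delta_{J^c}$ and $v=\mathbf X(\delta-\delta^\circ)$, so $\mathcal E$ occurs. By a union bound, the upper bound follows once we show that $\mathbb P(\mathcal E)\le\exp(-\varkappa_nm_l\log n)$ for a sequence $\varkappa_n\to\infty$, uniformly over the pairs.

The set $\mathcal U$ depends only on the errors and on the columns in $J$. Apply Lemma \ref{gordon} to the remaining columns, and let $W:=\sup_{d\in T_J}g^Td$. With $x=\sqrt{2\log(p/m_l)}$,
$$\E W\le Rx+\frac R{m_l}\,p\,\E(|g_1|-x)_+\le R(x+1).$$
Since $W$ is a $\tau_l$-Lipschitz function of $g$, Gaussian concentration gives
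$$\mathbb P\big(W>\E W+Rq^{-1/4}\sqrt{\log n}\big)\le\exp(-\sqrt q\,m_l\log n/4).$$
Also $\mathbb P(\|h\|_2>n)\le e^{-n^2/4}$ for large $n$. Outside these two events, round $\|d\|_2$ down to a multiple $\tau$ of $n^{-5}$. The event on the right side of Lemma \ref{gordon} then implies, for large $n$, that
\begin{equation}\label{aux}
\|v-\tau h\|_2\le r\quad\text{for some }v\in\mathcal U\text{ and some grid value }\tau\le\tau_l .
\end{equation}
There are at most $n^5$ such grid values.

\emph{Step 3: The auxiliary problem.}
Fix $\tau$ and put $y_i:=u_i^\circ+\tau h_i$. Define
$$V_i:=a_i\{\xi_i(y_i)-\xi_i(u_i^\circ)\},\qquad B_i:=\{|a_i|-(\eps_i-y_i)^2/t^2\}_+\,1_{a_i(\eps_i-y_i)\ge0}.$$
For every real $e$,
$$a_i(1_{\eps_i\le y_i+e}-1_{\eps_i\le y_i})\le B_i+e^2/t^2,$$
because the left side is positive only if $a_i(\eps_i-y_i)\ge0$ and $|e|\ge|\eps_i-y_i|$. So if $\|v-\tau h\|_2\le r$, then
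\begin{equation}\label{lagr}
\Gamma(v)\le\sum_i(V_i+B_i)+r^2/t^2+L\|a\|_2r .
\end{equation}
Here $r^2/t^2=nf(0)Mt/3$ and $L\|a\|_2r=o(nt)$.

The variables $V_i+B_i$ are independent and bounded by $2\log n$. We have $\E V_i=0$ and $\E V_i^2\le L\tau_l(\log n)^2$. Integrating over $\eps_i$ gives
$$\E B_i\le\tfrac23t|a_i|^{3/2}\{f(0)+L\E|y_i|+Lt|a_i|^{1/2}\}.$$
Since $\E|y_i|\le R(\log n+1)+\tau_l\to0$, it follows that $\sum_i\E B_i\le(\tfrac23+o(1))nf(0)Mt$. The variance of $\sum_i(V_i+B_i)$ is at most $n^{\alpha+\eta/2+o(1)}$, while $nt=n^{\alpha+o(1)}$.

By Bernstein's inequality, the right side of \eqref{lagr} exceeds $(1+2\theta)nf(0)Mt$ with probability at most $\exp(-n^{\alpha-\eta/2+o(1)})$. This exponent is of larger order than $m_l\log n$. A union bound over $\tau$ bounds the probability of \eqref{aux}, and hence $\mathbb P(\mathcal E)$, as required. As $\theta$ is arbitrary, $\sup Z_a\le(1+o_P(1))f(0)Mt_{2\eta}$.

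\emph{Step 4: Lower bound.}
We no longer condition on $a$. Write $r=r_{-2\eta}$ and $t=t_{-2\eta}$, and put
$$I:=\{i:0<\mathrm{sign}(a_i)\eps_i\le t|a_i|^{1/2}\},\qquad v_i:=\eps_i1_{i\in I}.$$
Since $nt\to\infty$, Chebyshev's inequality gives
$$\sum_{i\in I}|a_i|=(1+o_P(1))nf(0)Mt,\qquad\|v\|_2^2=(1+o_P(1))\frac{nf(0)Mt^3}3=(1+o_P(1))r^2.$$
Given $(a,\eps)$, the variables $g_k:=\sum_iX_{ik}v_i/\|v\|_2$, $k\ge2$, are independent standard normal. Let $m:=\lceil n^{\alpha+\eta}\rceil$. Let $\hat\delta$ have entries $R/m$ at the indices of the $m$ largest $g_k$, and zero elsewhere. With high probability the mean $\bar g$ of these $m$ values satisfies
$$\sqrt{2(\gamma-\alpha-3\eta/2)\log n}\le\bar g\lesssim\sqrt{\log n}.$$

The components of the columns orthogonal to $v$ are independent of the $g_k$. So on an enlarged probability space there is $h\sim\mathcal N(0,I)$, independent of $(a,\eps,g)$, such that
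$$u:=\mathbf X\hat\delta=\chi v+\tau h,\qquad\tau:=\frac R{\sqrt m}=o(t),\qquad\chi:=\frac{R\bar g}{\|v\|_2}-\tau\frac{h^Tv}{\|v\|_2^2}.$$
With high probability $1+\theta\le\chi\lesssim1$, for a constant $\theta\in(0,1)$ depending on $\eta$.

Call $i$ bad if $\theta|\eps_i|\le\tau|h_i|$. If $i$ is not bad, then $a_i(1_{\eps_i\le u_i}-1_{\eps_i\le0})$ equals $|a_i|$ for $i\in I$ and zero for $i\notin I$. The sum of $|a_i|$ over the bad indices has expectation $\lesssim n\tau/\theta=o(nt)$. The centering term satisfies
$$\Big|\sum_ia_i\{F(u_i)-F(0)\}\Big|\le L\Big(\chi\|a\|_2\|v\|_2+\tau\sum_i|a_ih_i|\Big)=o_P(nt).$$
Hence $Z_a(\hat\delta)\ge(1-o_P(1))f(0)Mt_{-2\eta}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
With $u=\mathbf X\delta$,
$$b(\beta_0+\delta)-b(\beta_0)=-\frac{Z_a(\delta)}{f(0)}+\delta_1-\frac1{nf(0)}\sum_ia_i\{F(u_i)-F(0)\}.$$
Since $p$ is polynomial in $n$, we have $\|\mathbf X^Ta/n-e_1\|_\infty=\Op(\lambda)$, and all columns of $\mathbf X$ have $\|\cdot\|_{n,4}$-norm $\Op(1)$ simultaneously. So $\|u\|_{n,4}=\Op(R)$ uniformly over the ball. A Taylor expansion of $F$ shows that the last two terms add up to $\Op(R\lambda+R^2)=o_P(n^{-1/2})$, again uniformly.

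Apply Theorem \ref{thm:gauss} with $\nu=1/4$ and $\alpha=1/2$, and use $f(0)\sigma_1=1/2$. This gives the limit $B$. Consequently
$$\sup_{\|\beta-\beta_0\|_1\le R}\frac{\sqrt n|b(\beta)-\beta_1^0|}{\sigma_1}=\frac{\sqrt n|b(\beta_0)-\beta_1^0|}{\sigma_1}+B+o_P(1),$$
and the coverage formula follows from the central limit theorem.
\end{proof}

\end{document}
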